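# Case-based inference without a partition

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hüllermeier's case-based inference, a set of credible solutions is built from a hypothesis about how far apart two solutions can be, given the distance between their problems. The hypothesis is a step function on a partition chosen before the data are seen, and the known error bound grows with the size of that partition. We ask what happens if the partition is discarded and the strongest monotone hypothesis consistent with the case base is used. The answer depends on the dimension $d$ of the problem space, and high dimension helps. For real-valued solutions and Euclidean problems with a bounded density on the unit cube, the worst-case expected error after $m$ cases has exact order $\min\{1,m^{-(d-3)/(d+1)}\}$. It therefore tends to zero precisely when $d\ge4$. Nothing is assumed about how solutions depend on problems. The same holds for vector solutions under any polyhedral norm. For solutions in Euclidean $\mathbb R^k$, the worst-case error tends to zero if $d\ge 2k+2$ and does not if $d\le k+2$.

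## 1 Introduction and related work

Case-based inference (CBI) uses a store of solved problems to propose, for a new problem, a set that is likely to contain its solution. In the method of Hüllermeier [1, 2], each stored case confines the new solution to a ball around its own solution. The radius is a learnt function of the distance between the two problems, and the learner makes this function as small as the stored cases allow.

The function is required to be constant on the cells of a partition fixed beforehand. With $K$ cells and $m$ cases, the probability of missing the solution is $O(K/m)$. Anthony and Ratsaby [3] object that the partition is a heuristic choice and a source of inductive bias, and they respond by moving to a different model, based on pairs of classifiers. Their objection suggests a more direct question. *Does Hüllermeier's own method need the partition?*

Without a partition, the smallest consistent non-decreasing function is the modulus of continuity of the sample. Dölz and Multerer [4] study this function and show how well it approximates the true modulus. Our question is different, because a close approximation from below can still give wrong predictions. For the identity map on $[0,1]$, with uniformly distributed problems, the sample modulus converges uniformly and yet almost every prediction is wrong.

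The error is governed by the number of jumps of the sample modulus, which is the size of a Pareto front formed by the $\binom m2$ pairs of cases. Pareto fronts of independent random points have a long history [5]. For $N$ uniform points under a sloping boundary in the plane, the front has about $\sqrt N$ points [6]. With $N=\binom m2$, an estimate of that order would just fail to give a useful error bound. Hsiao *et al.* [7] use Pareto fronts of pairs for anomaly detection, but their theorems concern independent points with a density. Our pairs are dependent, and the joint law of their two distances may be singular. We know of no earlier error bound for CBI without a partition.

Our proofs borrow several ideas. The argument for real-valued solutions uses convex floating bodies, as in Bárány and Larman [8], and plays the volume of a convex set against that of its polar, as in the work of Arya, da Fonseca and Mount [9] on polytope approximation. The argument for Euclidean solutions combines the Fourier approach to distance distributions [10, 11] with polynomial partitioning [12, 13].

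Section 2 defines the method and summarizes the results. Section 3 gives the probabilistic model. Section 4, the geometric core, shows that certain distance distributions cannot rise abruptly. Section 5 turns such statements into bounds on the number of jumps. Section 6 derives the error bounds and the lower bounds.

## 2 Case-based inference

### 2.1 Hypotheses and credible sets

The problem space is $\mathcal X=[0,1]^d$, with the Euclidean norm $|\cdot|$. The solution space is $\mathcal Y=\mathbb R^k$, with a norm $\|\cdot\|$. A case is a point $z=(x,y)$ of $\mathcal Z=\mathcal X\times\mathcal Y$, and we similarly write $z'=(x',y')$ and $z''=(x'',y'')$. Hüllermeier works with similarities. If these are strictly decreasing functions of the distances, his credible sets are the ones below.

Let $\xi=\{(x_i,y_i)\}_{i=1}^m$ be a case base. A *hypothesis* is a function $h:[0,\infty)\to[0,\infty)$. It is *consistent* if $\|y_i-y_j\|\le h(|x_i-x_j|)$ for all $i,j$. Its *credible set* for a problem $x$ is
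$$\{y:\ \|y-y_i\|\le h(|x-x_i|)\ \text{ for all } i\}.$$
A pointwise smaller hypothesis gives smaller sets and is called *stronger*.

Some constraint on $h$ is needed, since otherwise the strongest consistent hypothesis vanishes at all but finitely many distances. We impose only that $h$ is non-decreasing, so that a closer case constrains the solution at least as tightly as a more distant one. The strongest consistent hypothesis is then
$$\omega_\xi(t)=\max\{\|y_i-y_j\|:\ |x_i-x_j|\le t\},$$
where $i=j$ is allowed. We denote its credible set by $C_\xi(x)$.

This rule has no parameters, and its sets are small. If solutions are a function of problems, with modulus of continuity $\omega$, then $\omega_\xi\le\omega$. Hence $C_\xi(x)$ lies inside the credible set of a learner who knows $\omega$, and its diameter is at most $2\omega(\min_i|x-x_i|)$. The issue is whether it contains the solution.

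### 2.2 Our contribution

Call a norm *polyhedral* if it is the maximum of finitely many linear functions. Examples are the absolute value on $\mathbb R$ and the weighted $\ell_1$ and $\ell_\infty$ norms. For any such norm on $\mathcal Y$, and over all distributions of cases with a given bound on the problem density, we show that
$$\sup\,\mathbb E\,[\text{number of jumps of }\omega_\xi]\asymp m^{4/(d+1)},\qquad \sup\,\mathbb E\,[\text{error}]\asymp\min\left\{1,\ m^{-\frac{d-3}{d+1}}\right\}.$$
The upper bounds (Theorem 6.1) allow discontinuous targets, arbitrary noise and heavy tails. The lower bounds (Theorem 6.3) are attained by a noiseless linear target. Up to constants, a linear target is therefore the hardest case for this method.

The linear target also explains the role of dimension. A pair can cause a jump only if it is nearly parallel to the gradient, and such pairs become rare as $d$ grows. The main work is to prove that no other dependence of solutions on problems produces substantially more jumps.

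## 3 A probabilistic set-up

### 3.1 The probabilistic framework

Fix $b\ge1$. Let $\mathcal Q_b$ be the set of probability distributions on $\mathcal Z$ whose marginal on $\mathcal X$ has a density bounded by $b$. Cases are drawn independently from some $Q\in\mathcal Q_b$. Almost surely, the distances between sample problems are positive and distinct, and we assume this throughout. As in [3], the error is
$$\operatorname{err}(\xi)=Q\{(x,y):\ y\notin C_\xi(x)\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$, $b$ and the normed space $\mathcal Y$.

### 3.2 Error and critical pairs

Call a pair $\{i,j\}$ of distinct cases *critical* if $\|y_i-y_j\|>\omega_\xi(t)$ for every $t<|x_i-x_j|$. The number $J(\xi)$ of critical pairs is the number of jumps of $\omega_\xi$. We write $\xi^{(m)}$ for a random case base of size $m$. The following is a standard leave-one-out argument.

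**Lemma 3.1** *The expected error of $\xi^{(m)}$ equals the probability that the last case of $\xi^{(m+1)}$ belongs to a critical pair. In particular,*
$$\mathbb E\operatorname{err}(\xi^{(m)})\le \frac{2\,\mathbb EJ(\xi^{(m+1)})}{m+1}.$$

**Proof:** Let $n=m+1$, let $\xi$ have $n$ cases, and let $\xi'$ consist of the first $m$. Suppose that $\{i,n\}$ is critical, and put $t=|x_i-x_n|$. No pair in $\xi'$ has problem distance exactly $t$, so $\|y_i-y_n\|>\omega_{\xi'}(t)$. Thus $y_n\notin C_{\xi'}(x_n)$.

Conversely, if $y_n\notin C_{\xi'}(x_n)$, then $\omega_\xi(t)>\omega_{\xi'}(t)$ for some $t$. Among the pairs attaining $\omega_\xi(t)$, the one with least problem distance is critical and contains case $n$.

The inequality follows by symmetry, since at most $2J(\xi)$ cases belong to critical pairs. □

## 4 Growth of distance distributions

For a measurable relation $R\subseteq\mathcal Z\times\mathcal Z$, define
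$$\nu_R(t)=Q^2\{(z,z')\in R:\ |x-x'|\le t\}.$$
We bound $\nu_R(t+\delta)$ in terms of $\nu_R(t)$ for two kinds of relation. Throughout this section, $Q\in\mathcal Q_b$, $0\le t\le\sqrt d$ and $0<\delta\le1$.

### 4.1 Two geometric lemmas

We use two classical theorems (see [14]). By Helly's theorem, if a family of compact convex sets in $\mathbb R^d$ has empty intersection, then so does a subfamily of at most $d+1$ members. By John's theorem, a convex body in $\mathbb R^d$ contains an ellipsoid whose dilation by the factor $d$ about its centre contains the body.

**Lemma 4.1** *Let $\lambda$ be a measure of total mass $\mu>0$ and density at most $p$, carried by a compact convex set $D\subseteq\mathbb R^d$. Let $K$ be the intersection of $D$ with a family of closed convex sets $H_\alpha$, where*
$$\lambda(\mathbb R^d\setminus H_\alpha)\le\frac{\mu}{4d(d+1)}\quad\text{for every }\alpha.$$
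*Then $K$ contains an ellipsoid of volume $\gtrsim\mu/p$.*

**Proof:** Let $H$ be a closed convex set disjoint from $K$. Helly's theorem, applied to the sets $D\cap H\cap H_\alpha$, shows that $D\cap H$ is covered by the complements of at most $d+1$ of the $H_\alpha$. Hence $\lambda(H)\le\mu/(4d)$. In particular, $K$ is non-empty.

Let $\Pi$ be a closed rectangular box, in any orientation, that contains $K$. Its complement is a union of $2d$ open half-spaces that miss $K$. Each is an increasing union of closed half-spaces, and so has measure at most $\mu/(4d)$. Thus $\lambda(\Pi)\ge\mu/2$, and $\Pi$ has volume at least $\mu/(2p)$.

It follows that $K$ does not lie in a hyperplane. Take the ellipsoid given by John's theorem, and let $\Pi$ circumscribe its dilation, with edges parallel to its axes. The volume of $\Pi$ is a constant multiple of the volume of the ellipsoid. □

The next lemma says that, however the cases are ordered, few of them have a large approximate Voronoi cell with respect to the cases above them.

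**Lemma 4.2** *Let $B\subseteq\mathcal Z$ and $g:B\to\mathbb R$ be measurable, and let $r>0$ and $0<\eta\le r^2$. For $z'\in B$, let $K(z')$ be the set of $w\in\mathcal X$ such that $|w-x'|\le r$ and*
$$|w-x'|^2\le|w-x''|^2+\eta\quad\text{for all }z''\in B\text{ with }g(z'')\ge g(z').$$
*If every $K(z')$ contains an ellipsoid of volume at least $v>0$, then*
$$Q(B)\lesssim r^2\eta^{d-1}/v^2.$$

**Proof:** For each $z'\in B$, choose an ellipsoid $w(z')+2E(z')\subseteq K(z')$ of volume at least $v/2$, where $E(z')$ is centred at the origin. To make the choice measurable, take the first suitable member of a countable dense family of ellipsoids. This works because $K(z')$ is closed and, for fixed $w$, the infimum of $|w-x''|^2$ in its definition is a monotone function of $g(z')$.

For $w\in\mathcal X$, let $B_w=\{z'\in B:\ w\in w(z')+E(z')\}$. By Fubini's theorem,
$$v\,Q(B)\lesssim\int_{\mathcal X}Q(B_w)\,dw.\tag{1}$$

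Fix $w$, and divide $B_w$ into at most $2r^2/\eta$ parts according to the value of $\lfloor|w-x'|^2/\eta\rfloor$. Suppose that $z'$ and $z''$ lie in the same part and that $g(z'')\ge g(z')$. For every $u\in E(z')$ we have $w+u\in K(z')$, so
$$\eta\ \ge\ |w+u-x'|^2-|w+u-x''|^2\ =\ |w-x'|^2-|w-x''|^2+2u\cdot(x''-x').$$
The first two terms on the right sum to at least $-\eta$, and hence $u\cdot(x''-x')\le\eta$. Thus $x''\in x'+\eta E(z')^\circ$, where $E^\circ$ denotes the polar of $E$.

The product of the volumes of a centred ellipsoid and its polar depends only on $d$. So the members $z''$ of the part with $g(z'')\ge g(z')$ have $Q$-measure $\lesssim\eta^d/v$. Letting $g(z')$ decrease to its infimum over the part gives the same bound for the whole part. Therefore $Q(B_w)\lesssim r^2\eta^{d-1}/v$, and (1) completes the proof. □

### 4.2 Threshold relations

**Theorem 4.3** *Let $R=\{(z,z'):\ f(z)<g(z')\}$, where $f:\mathcal Z\to\mathbb R\cup\{+\infty\}$ and $g:\mathcal Z\to\mathbb R$ are any measurable functions. Then*
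$$\nu_R(t+\delta)\lesssim\nu_R(t)+\delta^{(d+1)/2}.$$

**Proof:** If $t\le\delta$, then $\nu_R(t+\delta)\lesssim\delta^d$, which suffices. Suppose that $t>\delta$. For each $z'$, put
$$N(z')=\{z:\ f(z)<g(z'),\ t<|x-x'|\le t+\delta\},\qquad\mu(z')=Q(N(z')),$$
$$\iota(z')=Q\{z:\ f(z)<g(z'),\ |x-x'|\le t\}.$$
Then $\nu_R(t)=\int\iota\,dQ$ and $\nu_R(t+\delta)-\nu_R(t)=\int\mu\,dQ$.

Let $\gamma=1/(8d(d+1))$. The cases with $\iota>\gamma\mu$ contribute at most $\nu_R(t)/\gamma$ to the last integral. The other cases with $\mu>0$ lie in the sets
$$B(s)=\{z':\ s<\mu(z')\le2s,\ \ \iota(z')\le\gamma\mu(z')\},\qquad s=\tfrac12,\tfrac14,\dots$$
We claim that
$$Q(B(s))\lesssim\delta^{d+1}/s^2.\tag{2}$$
This will prove the theorem, because the sum over dyadic $s$ of $2s\min\{1,\delta^{d+1}/s^2\}$ is $\lesssim\delta^{(d+1)/2}$.

We apply Lemma 4.2 with $B=B(s)$, $r=t+\delta$ and $\eta=(t+\delta)^2-t^2$. Fix $z'\in B(s)$. Take $z$ according to the restriction of $Q$ to $N(z')$, take $\beta$ independently and uniformly in $[1/2,1]$, and let $\lambda$ be the resulting distribution of
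$$w=x'+\beta(x-x').$$
The measure $\lambda$ has mass $\mu(z')$ and is carried by $D=\{w\in\mathcal X:|w-x'|\le r\}$. For fixed $\beta$, its density is at most $2^db$. A given $w\in D$ can arise only when $|w-x'|/(t+\delta)\le\beta<|w-x'|/t$, an interval of length at most $\delta/t$. Hence $\lambda$ has density at most $2^{d+1}b\delta/t$.

Now let $z''\in B(s)$ satisfy $g(z'')\ge g(z')$, and consider
$$H=\{w:\ |w-x'|^2-|w-x''|^2\le\eta\}.$$
The inequality is affine in $w$, so $H$ is closed and convex. It contains $x'$. Consequently, if $z\in N(z')$ and $x'+\beta(x-x')\notin H$, then $x\notin H$, and so
$$|x-x''|^2<|x-x'|^2-\eta\le t^2.$$
Also $f(z)<g(z')\le g(z'')$. Such a $z$ is therefore counted in $\iota(z'')$, which gives
$$\lambda(\mathbb R^d\setminus H)\le\iota(z'')\le2\gamma s\le\frac{\mu(z')}{4d(d+1)}.$$

By Lemma 4.1, $K(z')$ contains an ellipsoid of volume $\gtrsim st/\delta$. Since $r\le2t$ and $\eta\lesssim\delta$, Lemma 4.2 now gives (2). □

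### 4.3 Relations defined by Euclidean balls

For measurable $A\subseteq\mathcal Z$ and $a:\mathcal Z\to[0,\infty)$, define
$$R(A,a)=\{(z,z'):\ z\in A,\ \|y-y'\|>a(z')\}.\tag{3}$$
For a polyhedral norm, this is a finite union of threshold relations. For the Euclidean norm, we cover it by product sets instead.

**Lemma 4.4** *For measurable $A,B\subseteq\mathcal Z$,*
$$\nu_{A\times B}(t+\delta)\lesssim\nu_{A\times B}(t)+\delta^{(d+1)/2}\sqrt{Q(A)Q(B)}.$$

**Proof:** Write $\nu=\nu_{A\times B}$. Let $p_A$ and $p_B$ be the problem densities of $Q$ restricted to $A$ and to $B$. Then $\|p_A\|_2^2\le bQ(A)$, and similarly for $B$. If $t<(d-1)\delta$, Young's inequality gives $\nu(t+\delta)\lesssim\delta^d\|p_A\|_2\|p_B\|_2$, which suffices.

Otherwise, consider the $d$th difference
$$\Delta=\sum_{j=0}^d(-1)^j\binom dj\nu(t+\delta-j\delta).$$
As $\nu$ is non-negative and non-decreasing, $\nu(t+\delta)\le2^d\nu(t)+|\Delta|$. By Plancherel's theorem,
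$$\nu(r)=\int\widehat{p_A}(\zeta)\,\overline{\widehat{p_B}(\zeta)}\ r^d\varphi(r|\zeta|)\,d\zeta,$$
where $\varphi(|\zeta|)$ is the Fourier transform of the indicator of the unit ball. By the standard Bessel function estimates [15], $\varphi$ and each of its derivatives are $O((1+u)^{-(d+1)/2})$ for $u\ge0$.

Let $0\le r\le\sqrt d+1$. If $|\zeta|\ge1/\delta$, then $|r^d\varphi(r|\zeta|)|\lesssim\delta^{(d+1)/2}$. If $|\zeta|<1/\delta$, then the $d$th derivative of $r^d\varphi(r|\zeta|)$ with respect to $r$ is a fixed linear combination of the terms $(r|\zeta|)^j\varphi^{(j)}(r|\zeta|)$, $0\le j\le d$. Its absolute value is therefore $\lesssim\delta^{-(d-1)/2}$.

In both cases, the $d$th difference with step $\delta$ has absolute value $\lesssim\delta^{(d+1)/2}$. The Cauchy–Schwarz inequality gives $|\Delta|\lesssim\delta^{(d+1)/2}\|p_A\|_2\|p_B\|_2$. □

We need two facts about polynomials on $\mathbb R^k$. A *cell* of a non-zero polynomial $P$ is a connected component of $\{P\ne0\}$.

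First, for every probability density and every $D\ge1$, there is a non-zero polynomial of degree at most $D$ whose cells all have probability $\lesssim D^{-k}$ [13, Theorem 1.4].

Second, a polynomial of degree at most $D$ has $\lesssim D^k$ cells [16]. Applying this in $k-1$ variables, after stereographic projection, shows that a sphere meets $\lesssim D^{k-1}$ cells.

**Theorem 4.5** *Let $\mathcal Y$ be Euclidean with $k\ge2$, and suppose that the marginal of $Q$ on $\mathcal Y$ has a density. For every $R=R(A,a)$ and $0<\rho\le1$,*
$$\nu_R(t+\delta)\lesssim\nu_R(t)+\rho+\rho^{-(k-1)/2}\delta^{(d+1)/2}.$$

**Proof:** Choose $L\ge1$ with $2^{-L}\asymp\rho$. For $1\le j\le L$, let $P_j$ be given by the first fact, with $D=2^j$, for the marginal on $\mathcal Y$. The cells of *level* $j$ are those of $P_1\cdots P_j$, and the only cell of level $0$ is $\mathbb R^k$. Each cell of level $j\ge1$ lies in a *parent* of level $j-1$. There are $\lesssim2^{jk}$ cells of level $j$, and they cover almost all of $\mathbb R^k$. Those that meet a given sphere have total probability $\lesssim2^{-j}$.

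Given $z'$, let $T=\{y:\|y-y'\|>a(z')\}$, with boundary sphere $\partial T$. *Select* every cell that lies in $T$ but whose parent does not. Also select every cell of level $L$ that meets $\partial T$.

The selected cells are disjoint. Because cells are connected, the selected cells cover almost all of $T$, and the parent of each one meets $\partial T$. Thus the selected cells of level $j$ have total probability $\lesssim2^{-j}$.

For a cell $O$, let $A_O=\{z\in A:y\in O\}$, and let $B_O$ be the set of $z'$ for which $O$ is selected. The sets $A_O\times B_O$ are disjoint. Their union $R'$ contains almost all of $R$, and $Q^2(R'\setminus R)\lesssim2^{-L}$. By the Cauchy–Schwarz inequality at each level,
$$\sum_O\sqrt{Q(A_O)Q(B_O)}\lesssim\sum_{j=1}^L\sqrt{2^{jk}2^{-j}}\lesssim\rho^{-(k-1)/2}.$$
Summing Lemma 4.4 over $O$, and using $\nu_{R'}(t)\lesssim\nu_R(t)+\rho$, proves the theorem. □

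## 5 From growth inequalities to critical pairs

The number of critical pairs is at most of order $1/\delta$ if the distributions $\nu_R$ grow in a controlled way over windows of length $\delta$. Some care is needed because a single unusual case can belong to many extreme pairs. The set $A$ and the function $a$ in (3) take account of this.

**Proposition 5.1** *Let $n\ge3$, $0<\delta\le1$ and $M\ge1$. Suppose that every relation $R$ of the form (3) satisfies*
$$\nu_R(t+\delta)\le M\left(\nu_R(t)+n^{-2}\right)\quad\text{for }0\le t\le\sqrt d.$$
*Then $\mathbb EJ(\xi^{(n)})\le(3M+4)\lceil\sqrt d/\delta\rceil$.*

**Proof:** Fix $t\in[0,\sqrt d]$. It is enough to show that the expected number of critical pairs with problem distance in $(t,t+\delta]$ is at most $3M+4$. Call a pair *short* if its problem distance is at most $t$.

Write $Z_i=(X_i,Y_i)$ for the cases, and let $S=\{Z_3,\dots,Z_n\}$. Define
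$$a(z)=\omega_{S\cup\{z\}}(t),\qquad A=\{z:\ a(z)=\omega_S(t)\},\qquad R=R(A,a).$$
These depend only on $S$. If $\{1,2\}$ is critical with problem distance in $(t,t+\delta]$, then $\|Y_1-Y_2\|$ exceeds both $a(Z_1)$ and $a(Z_2)$. So either $(Z_1,Z_2)\in R$, or $(Z_2,Z_1)\in R$, or neither case lies in $A$. The required expectation is therefore at most
$$\binom n2\Big(2\,\mathbb E\nu_R(t+\delta)+\mathbb P(Z_1\notin A,\ Z_2\notin A)\Big).\tag{4}$$

Suppose that $(Z_1,Z_2)\in R$ and that $\{1,2\}$ is short. Then $\|Y_1-Y_2\|>a(Z_2)\ge a(Z_1)$, so this pair has a strictly larger solution distance than every other short pair. At most one pair has this property. By symmetry, $\mathbb E\nu_R(t)\le\binom n2^{-1}$. The first term in (4) thus contributes at most $3M$.

For the second term, call a pair $\{i,j\}$ *exceptional* if adding either of its members to the other $n-2$ cases increases the sample modulus at $t$. The event in (4) says that $\{1,2\}$ is exceptional.

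List the short pairs in non-increasing order of solution distance. If $\{i,j\}$ is exceptional, then the first listed pair contains one of its members, say $i$. The first listed pair that avoids $i$ must then contain $j$. There are consequently at most four exceptional pairs. By symmetry, the second term in (4) contributes at most $4$. □

## 6 Error bounds for CBI without a partition

### 6.1 Upper bounds

**Theorem 6.1** *Suppose that the norm on $\mathcal Y$ is polyhedral. For every $Q\in\mathcal Q_b$ and $m\ge3$,*
$$\mathbb EJ(\xi^{(m)})\lesssim m^{4/(d+1)}\qquad\text{and}\qquad\mathbb E\operatorname{err}(\xi^{(m)})\lesssim m^{-(d-3)/(d+1)}.$$

**Proof:** Write $\|y\|=\max_l\ell_l(y)$, with finitely many linear functions $\ell_l$. Let $f_l(z)=\ell_l(y)$ for $z\in A$ and $f_l(z)=+\infty$ otherwise. Let $g_l(z')=\ell_l(y')-a(z')$. Then $R=R(A,a)$ is the union of the relations $\{f_l(z)<g_l(z')\}$. Applying Theorem 4.3 to each of them gives
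$$\nu_R(t+\delta)\lesssim\nu_R(t)+\delta^{(d+1)/2}.$$
Proposition 5.1 therefore applies with $\delta=n^{-4/(d+1)}$ and $M\lesssim1$. This proves the first bound, and Lemma 3.1 gives the second. □

By Markov's inequality, with probability at least $1-\alpha$ the case base satisfies $\operatorname{err}(\xi^{(m)})\lesssim\alpha^{-1}m^{-(d-3)/(d+1)}$.

**Theorem 6.2** *Suppose that $\mathcal Y$ is Euclidean $\mathbb R^k$. For every $Q\in\mathcal Q_b$ and $m\ge3$,*
$$\mathbb EJ(\xi^{(m)})\lesssim m^{2(k+1)/(d+1)}\qquad\text{and}\qquad\mathbb E\operatorname{err}(\xi^{(m)})\lesssim m^{-(d-2k-1)/(d+1)}.$$

**Proof:** The case $k=1$ is part of Theorem 6.1, so let $k\ge2$. Suppose first that the solutions have a density. Take $\rho=n^{-2}$ and $\delta=n^{-2(k+1)/(d+1)}$ in Theorem 4.5. Its last two terms then both equal $n^{-2}$, and Proposition 5.1 gives the first bound.

For general $Q$, replace each $Y_i$ by $Y_i+\varepsilon G_i$, where the $G_i$ are independent standard Gaussian vectors. The bound just proved holds uniformly in $\varepsilon>0$. Criticality is defined by finitely many strict inequalities, so a critical pair stays critical for all small $\varepsilon$. Fatou's lemma transfers the bound to $Q$. The second bound follows from Lemma 3.1. □

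### 6.2 Lower bounds

**Theorem 6.3** *Suppose that $\mathcal Y$ contains a subspace isometric to Euclidean $\mathbb R^q$, where $1\le q\le d$, and put $e=d-q$. Let $X$ be uniform on $\mathcal X$, and let $Y$ be the vector of its first $q$ coordinates, regarded as a point of that subspace. Then, for $m\ge3$,*
$$\mathbb EJ(\xi^{(m)})\gtrsim m^{4/(e+2)}\qquad\text{and}\qquad\mathbb E\operatorname{err}(\xi^{(m)})\gtrsim\min\left\{1,\ m^{-(e-2)/(e+2)}\right\}.$$

**Proof:** If $e=0$, every pair is critical. Suppose that $e\ge1$, and consider $n$ cases. Write the difference of two problems as $(u,v)\in\mathbb R^q\times\mathbb R^e$, so that their solution distance is $|u|$. For $0<\theta\le1/4$, call the pair *aligned* if $|u|\ge1/4$ and $|v|\le\theta$. A given pair is aligned with probability $\asymp\theta^e$.

An aligned pair is critical unless another pair, with difference $(u',v')$, has a smaller problem distance and satisfies $|u'|\ge|u|$. This requires $|u'|^2+|v'|^2\le|u|^2+\theta^2$, and hence
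$$|v'|\le\theta,\qquad|u|\le|u'|\le|u|+2\theta^2.$$
These conditions define a set of volume $\lesssim\theta^{e+2}$.

Condition on the two problems of the aligned pair. Every other pair contains a fresh uniform problem, so its difference has density at most $1$. The conditional probability that the aligned pair is not critical is therefore $\lesssim n^2\theta^{e+2}$. Taking $\theta=cn^{-2/(e+2)}$, with $c$ a small constant, gives
$$\mathbb EJ(\xi^{(n)})\gtrsim n^2\theta^e\asymp n^{4/(e+2)}.$$

For the error, let $n=m+1$ and $\theta=c\min\{n^{-2/(e+2)},n^{-1/e}\}$. Let $F_j$ be the event that $\{j,n\}$ is critical and is the only aligned pair containing case $n$. Given that $\{j,n\}$ is aligned, $F_j$ fails with probability $\lesssim n^2\theta^{e+2}+n\theta^e$. This probability is at most $1/2$ when $c$ is small. The events $F_1,\dots,F_m$ are disjoint, so Lemma 3.1 gives $\mathbb E\operatorname{err}(\xi^{(m)})\gtrsim m\theta^e$, as required. □

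The choice $q=1$ is available for every norm, and $q=\min\{k,d\}$ is available for the Euclidean norm. The three theorems combine as follows.

**Corollary 6.4** *If the norm on $\mathcal Y$ is polyhedral, and in particular if $\mathcal Y=\mathbb R$, then*
$$\sup_{Q\in\mathcal Q_b}\mathbb E\operatorname{err}(\xi^{(m)})\asymp\min\left\{1,\ m^{-(d-3)/(d+1)}\right\}.$$
*This tends to zero if and only if $d\ge4$. If $\mathcal Y$ is Euclidean $\mathbb R^k$, the supremum tends to zero when $d\ge2k+2$ and is bounded away from zero when $d\le k+2$.*

### 6.3 The assumptions on the problem space

Two examples, valid in every dimension, show that neither assumption on $\mathcal X$ can simply be removed.

First, replace the Euclidean norm on problems by a polyhedral norm. Let $\ell$ be the linear function that equals $1$ on one facet of the unit ball, let $X$ be uniform, and put $Y=\ell(X)$. Solution distances never exceed problem distances, and the two are equal when the difference of the problems lies in the cone over that facet. Every such pair is critical. The cone has non-empty interior, so the last case belongs to such a pair with probability tending to one. The proof of Lemma 3.1 still applies, and the expected error tends to one. In particular, the method fails for the Manhattan distance on problems.

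Second, keep the Euclidean norm but drop the density assumption. Let $X$ be the origin with probability $1/2$ and uniform otherwise, and put $Y=|X|$. For Lebesgue-almost every $x$ we have $\omega_\xi(|x|)<|x|$. Once the origin is in the case base, it excludes the correct solution for every such $x$. The error is then at least $1/2$.

## 7 Conclusions

We have determined when the strongest consistent monotone hypothesis can be used for CBI with Euclidean problems of bounded density and real-valued solutions. In dimensions one to three, its error need not vanish even for a linear target, so a partition or some other safeguard is needed. From dimension four onwards none is needed, whatever the relation between problems and solutions, and the worst-case rate is exactly $m^{-(d-3)/(d+1)}$. Hüllermeier's bound for a fixed partition decays faster, but it applies to a hypothesis that cannot distinguish distances within a cell.

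The result is sharp up to constants for every polyhedral norm on solutions. We have not tried to control how those constants grow with $d$. For Euclidean solutions of dimension $k\ge2$, our upper and lower bounds do not match, and we leave open whether the worst-case error vanishes for $k+3\le d\le2k+1$.

## References

[1] E. Hüllermeier. Credible case-based inference using similarity profiles. *IEEE Trans. Knowl. Data Eng.*, 19(6):847–858, 2007.

[2] E. Hüllermeier. Instance-based prediction with guaranteed confidence. In *Proc. European Conference on Artificial Intelligence*, 2004.

[3] M. Anthony and J. Ratsaby. A probabilistic approach to case-based inference. *Theoretical Computer Science*, 589:61–75, 2015.

[4] J. Dölz and M. Multerer. Data-intrinsic approximation in metric spaces. arXiv:2510.13496, 2025.

[5] O. Barndorff-Nielsen and M. Sobel. On the distribution of the number of admissible points in a vector random sample. *Theory Probab. Appl.*, 11:249–269, 1966.

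[6] L. Devroye. Records, the maximal layer, and uniform distributions in monotone sets. *Computers Math. Applic.*, 25(5):19–31, 1993.

[7] K.-J. Hsiao, K. S. Xu, J. Calder, and A. O. Hero. Multi-criteria similarity-based anomaly detection using Pareto depth analysis. arXiv:1508.04887, 2015.

[8] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[9] S. Arya, G. D. da Fonseca, and D. M. Mount. Polytope approximation and the Mahler volume. In *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2012.

[10] K. J. Falconer. On the Hausdorff dimensions of distance sets. *Mathematika*, 32:206–212, 1985.

[11] P. Mattila and P. Sjölin. Regularity of distance measures and sets. *Math. Nachr.*, 204:157–162, 1999.

[12] L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181:155–190, 2015.

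[13] L. Guth. A restriction estimate using polynomial partitioning. *J. Amer. Math. Soc.*, 29:371–413, 2016. Theorem numbering as in arXiv:1407.1916.

[14] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[15] E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133:167–178, 1968.
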